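# Fixed Squads in Perimeter-Defense Games: Near-Optimality Can Require Exponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the perimeter-defense game in which identical defenders move on the boundary of a convex planar target, are no slower than the intruders, and make one capture each. A common way to simplify the game is to divide the players, once at the start, into squads that play separately. We ask how close squads of at most $k$ defenders can come to the optimal score. For every such target and every $k\ge2$, we construct a configuration in which the full team captures all $N_A$ intruders, while every division concedes at least $N_A/(27\log_2k)$ of them, however well each squad plays. Conversely, a loss of $O(N_A\log\log k/\log k)$ is attainable whenever the perimeter can be unrolled onto a line at no cost to the defenders. This class of configurations contains our construction. On it, the squad size needed to keep the loss within $\varepsilon N_A$ lies between $2^{\Omega(1/\varepsilon)}$ and $(1/\varepsilon)^{O(1/\varepsilon)}$.

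## I. Introduction

Guarding a long boundary against many intruders takes many robots. Such a group is much easier to operate if it can be divided into small units that do not depend on each other. This paper measures how much performance the division gives up.

The setting is the *perimeter-defense game* [1], [2], [3], a multi-player descendant of the target-guarding problem of Isaacs [4]. Its joint state space is too large for a direct solution, so most defense policies are assembled from small games. Chen, Zhou and Tomlin [5] match single defenders to intruders, and Shishika and Kumar [2] add pairs of defenders. For defenders that move freely in space, Yan et al. [6] and Zhao and Ji [7] bound the number needed against one intruder and approximate the resulting assignment problem. Their approximation ratios are measured against the best assignment, not against the value of the full game.

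The closest work is that of Shishika, Paulos and Kumar [1], who gain further captures by letting engagements share defenders. They show that their local game region (LGR) policy is optimal when the defenders outnumber the intruders and an overload parameter $\hat q$ is at most one after uncapturable intruders are removed. The policy is centralized, and a distributed version is left open.

The policies compared in [1] coordinate one defender, two defenders, and the entire team. To our knowledge, the sizes in between have not been analyzed. Since the perimeter is one-dimensional, one might expect squads of size $k$ to lose only an $O(1/k)$ fraction of the intruders. We confirm this on an unrolled perimeter when perfect defense is possible and $\hat q$ is bounded. In general, it is far from true.

The paper makes two contributions:

1. On every convex target there are configurations where perfect defense is possible, but squads of size $k$ lose an $\Omega(1/\log k)$ fraction of the intruders (Theorem 1).
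2. No configuration that is *unrollable* (Definition 2) forces a fraction larger than $O(\log\log k/\log k)$ (Theorem 2).

Both results concern squads that are fixed at time zero. Within a squad, assignments may change freely.

Section II states the problem, and Section III recalls the background. Section IV represents the game by intervals. Section V proves the lower bound, and Section VI proves the upper bound.

## II. Problem Statement

The target $\mathcal T\subset\mathbb R^2$ is compact and convex, with nonempty interior and perimeter length $L$. There are $N_D$ defenders moving on $\partial\mathcal T$ with speed at most $1$, and $N_A$ intruders moving outside $\mathcal T$ with speed at most $\nu\in(0,1]$. An intruder that reaches $\partial\mathcal T$ scores one point unless a defender is there to capture it. As in [1], a capture consumes the defender.

Let $Q^*$ be the smallest score that the defenders can guarantee from a given configuration. We use nonanticipating strategies [8]: the defenders' paths up to time $t$ depend only on the intruders' paths up to time $t$. All intruder strategies in this paper are open-loop, so our lower bounds also hold against the state-feedback defenders of [1].

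A *squad* is a set of defenders together with a set of intruders assigned to them. Either set may be empty. Its value is the value $Q^*$ of the game played by its members alone. Define

$$Q_k=\min\sum_\chi Q^*(\chi),$$

where the minimum is over partitions of all players into squads $\chi$ with at most $k$ defenders each. The partition may depend on the whole initial configuration, and no limit is placed on computation.

**Problem.** How large can $(Q_k-Q^*)/N_A$ be, as a function of $k$?

Logarithms are to base two unless a base is shown.

## III. Background

### A. Existing Assignment Strategies

A maximum-matching assignment [5] is a partition into squads with at most one defender. A maximum-independent-set assignment [2] uses squads with at most two. In the notation of [1], we therefore have $Q_1\le Q_{\rm MM}$ and $Q_2\le Q_{\rm MIS}$. A lower bound on $Q_k$ applies to every fixed assignment built from disjoint games with at most $k$ defenders. These games may have many intruders, and may use the implicit assignments and sequential paired defenses of [1].

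### B. Standard Tools

**Property 1** (Hall's theorem with deficiency [9]). In a finite bipartite graph with sides $A$ and $D$, a maximum matching leaves $\max_{W\subseteq A}(|W|-|\mathcal N(W)|)$ vertices of $A$ unmatched, where $\mathcal N(W)$ is the neighbor set of $W$.

**Property 2** (Hoeffding [10]). A sum of independent variables $X_i\in[0,b_i]$ differs from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum b_i^2)$.

**Property 3.** A finite family of intervals has a subfamily with the same union that covers no point more than twice. Indeed, among three intervals with a common point, one lies in the union of the other two.

## IV. Interval Representation

We first rewrite the local games of [1] in a form that applies to arbitrary subsets of the players.

### A. Landing Intervals

Unroll the closed exterior of $\mathcal T$ into its universal cover, with the shortest-path metric. The perimeter becomes the real line, parameterized by arc length. The distance between two points $p,p'$ of this line is $|p-p'|$, because nearest-point projection onto a convex set does not lengthen paths. A *lift* of a configuration selects one copy of each player in the cover.

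An intruder at $\mathbf x$ can reach $p\in\mathbb R$ in time $\tau(p)=\operatorname{dist}(\mathbf x,p)/\nu$. The defenders that can meet it there are those starting in the *landing interval*

$$I(p)=[\,p-\tau(p),\ p+\tau(p)\,].$$

Since $\tau(p)+\tau(p')\ge|p-p'|$, the landing intervals of an intruder meet pairwise. Being compact intervals, they have a common point.

**Definition 1.** An *interval system* consists of finitely many defenders on a line and finitely many intruders. Each intruder $a$ has a *center* $c_a$ and a nonempty family of compact intervals containing $c_a$, called its *options*. The intruder *enters* an interval $J$ if one of its options lies in $J$.

Every lift gives an interval system whose options are the landing intervals.

### B. Local Game Score

For a compact interval $J$, let $n_A(J)$ count the intruders entering $J$, and let $n_D(J)$ count the defenders in $J$. Following the local game scores of [1], set

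$$q(J)=n_A(J)-n_D(J),\qquad \Delta=\max_{\mathcal G}\sum_{J\in\mathcal G}q(J). \tag{1}$$

Here $\mathcal G$ ranges over finite, possibly empty, families of disjoint compact intervals. An intruder enters at most one member of such a family. We call the system *safe* if $\Delta=0$. A *phantom* is an imaginary extra defender.

**Lemma 1.** *Consider an interval system with $n$ intruders.*

*(a) Let every intruder choose an option, and match as many intruders as possible to distinct defenders in their chosen options. The largest possible number of unmatched intruders is $\Delta$.*

*(b) Adding at most $\Delta$ phantoms makes the system safe.*

*(c) A safe system remains safe with a suitable subset of at most $2n$ defenders.*

*Proof.* See Appendix A. ∎

The next lemma is the local intrusion strategy of [1].

**Lemma 2.** *Suppose the defenders are lifted into $[o,o+L)$. If $\mathcal G$ is a disjoint family of compact intervals in $(o,o+L)$, then $Q^*\ge\sum_{J\in\mathcal G}q(J)$.*

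*Proof.* Each intruder entering $J\in\mathcal G$ follows a shortest path to a point $p$ with $I(p)\subseteq J$. If the path first touches the perimeter at $p'$, then $|p-p'|\le\tau(p)-\tau(p')$, and hence $I(p')\subseteq I(p)$. Only the $n_D(J)$ defenders starting in $J$ can capture these $n_A(J)$ intruders. ∎

**Lemma 3.** *For every lift of every configuration, $Q^*\le\Delta$.*

*Proof.* The defenders add phantoms and then move so that the system stays safe. Only an intruder met by a phantom scores. Appendix B gives the details. ∎

### C. Unrolled Score

**Definition 2.** The *unrolled score* $\tilde Q$ is the minimum of $\Delta$ over all lifts. A configuration is *unrollable* if $\tilde Q=Q^*$.

There is a simple sufficient condition. Call an intruder *clear of* $o$ if, for one of its copies, every landing interval contains a landing interval inside $(o,o+L)$. Let $w$ be the minimum, over $o$, of the number of intruders that are not clear of $o$.

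**Lemma 4.** *Every configuration satisfies $Q^*\le\tilde Q\le Q^*+w$.*

*Proof.* The first inequality is Lemma 3. For the second, lift the defenders into $[o,o+L)$ and use the stated copies of the clear intruders. Omitting the other intruders lowers $\Delta$ by at most $w$. A family attaining (1) for the clear intruders can be shrunk into $(o,o+L)$ without losing an entering intruder. Now apply Lemma 2. ∎

For example, let $\mathcal T$ be the unit disk, let the intruders be within distance $d$ of it, and put $t=\sqrt{d^2+2d}$. A shortest path first touches the disk after length at most $t$. Every landing interval therefore contains one that lies within $2t/\nu$ of the intruder's center. Averaging over $o$ gives $w\le N_At/\nu$, so unrolling costs little at short range.

## V. The Ladder Engagement

We introduce an engagement that forces a squad to draw equally on two separate groups of defenders. Nesting it forces the squad to double at every level.

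### A. Ladder Structure

**Lemma 5.** *Every nonempty open interval $U$ contains four disjoint open intervals $S_{-2}<S_{-1}<S_1<S_2$, called slots, and five compact intervals $J_{ij}$, where $i,j\ge0$ and $i+j\in\{1,2\}$. There are also two intruder positions $\xi_1,\xi_2$ such that:*

*(a) $J_{ij}$ contains $S_{-1},\dots,S_{-i}$ and $S_1,\dots,S_j$, and misses the other slots;*

*(b) an intruder at $\xi_m$ enters $J_{ij}$ whenever $i+j\ge m$;*

*(c) every landing interval of an intruder at $\xi_m$ contains at least $m$ slots.*

*Proof.* Consider first a straight perimeter, and let $\theta=\nu^2/16$. The slots have radius $\theta/4$ and are centered at $\pm1$ and $\pm(1+4\theta)$. Set $J_{ij}=[-b_i,b_j]$, where

$$b_0=1-\theta/3,\qquad b_1=1+11\theta/3,\qquad b_2=2.$$

This gives (a). Put $\xi_m=(0,\nu t_m)$ with $t_1=1+\theta$ and $t_2=1+3\theta$. Then $\tau(p)=\sqrt{t_m^2+p^2/\nu^2}$. This is at least $\max\{t_m,|p|\}$, and it is at most $t_m+\theta/2$ when $|p|\le4\theta$.

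The following choices and their mirror images give (b).

| Position | $p$ | $I(p)$ lies in | which is interior to |
|---|---|---|---|
| $\xi_1$ | $2\theta$ | $[-1+\theta/2,\ 1+7\theta/2]$ | $J_{01}$ |
| $\xi_2$ | $0$ | $[-1-3\theta,\ 1+3\theta]$ | $J_{11}$ |
| $\xi_2$ | $4\theta$ | $[-1+\theta/2,\ 1+15\theta/2]$ | $J_{02}$ |

For (c), take $p\ge0$ by symmetry. From $\xi_1$, the interval $I(p)$ contains $[0,1+\theta]$. From $\xi_2$, it contains $[-1-\theta,1+3\theta]$ if $p\le2\theta$, and $[0,1+5\theta]$ otherwise. In each case the required slots are contained with a margin of at least $3\theta/4$.

For a general target, choose a point of $U$ where the perimeter is differentiable. Such points are dense. Place a small scaled copy of the construction there. Near this point, the perimeter is a graph whose slope tends to zero. After rescaling, $\tau(p)$ thus converges to its straight-line value uniformly for $|p|\le2$. At a small enough scale, the margins preserve (b), and they preserve (c) for $|p|\le2$.

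If $p>2$, then $I(p)$ contains $p$ and meets the intruder's option inside $J_{20}$. Hence it contains $[b_0,2]\supset S_1\cup S_2$. The case $p<-2$ is symmetric. ∎

### B. Nested Ladders

**Definition 3.** A *block of height $0$* on an open interval $U$ is one defender in $U$. A *block of height $h\ge1$* on $U$ is obtained from Lemma 5 by placing

- a block of height $h-1$ on each of $S_{-1}$ and $S_{-2}$;
- $2^{h-1}$ new defenders in each of $S_1$ and $S_2$;
- $2^{h-1}$ new intruders at each of $\xi_1$ and $\xi_2$.

A block of height $h$ has $h2^h$ intruders and $(h+1)2^h$ defenders. All its defenders lie in $U$, and each of its intruders has an option in $U$.

**Lemma 6.** *Every block is safe.*

*Proof.* Fix a choice of options and use Lemma 1(a). By induction, match the intruders of each sub-block within that sub-block. This leaves $2^{h-1}$ defenders in each of the four slots. Match the intruders at $\xi_1$ greedily, and then those at $\xi_2$. By Lemma 5(c), each intruder at $\xi_m$ has at least $m2^{h-1}$ of these defenders in its option. Fewer than that many are taken before its turn. ∎

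### C. Guaranteed Score against Squads

Fix a partition into squads with at most $k$ defenders. For a block $v$ on $U$ and a squad $\chi$, consider only the players belonging to both. Let $d_v^\chi$ be the maximum in (1) for these players, over families inside $U$. Define

$$x_v^\chi=(\text{number of their defenders})-(\text{number of their intruders})+d_v^\chi,\qquad \Delta_v=\sum_\chi d_v^\chi .$$

Informally, $x_v^\chi$ counts the defenders that the squad has left after the attack on $v$. Since $d_v^\chi$ is at most the number of intruders, we have

$$x_v^\chi\le k,\qquad \sum_\chi x_v^\chi=2^h+\Delta_v, \tag{2}$$

where $h$ is the height of $v$.

**Lemma 7.** *Let $u_1,u_2$ be the sub-blocks of $v$ on $S_{-1},S_{-2}$, respectively. Then*

$$\Delta_v\ge\Delta_{u_1}+\Delta_{u_2},\qquad x_v^\chi\ge x_{u_1}^\chi+x_{u_2}^\chi,\qquad \sum_\chi|x_{u_1}^\chi-x_{u_2}^\chi|\le4\Delta_v.$$

*Proof.* The first inequality follows by combining optimal families of the two sub-blocks.

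Fix a squad and omit $\chi$. Write $x_m=x_{u_m}$. Let $y_m$ count the squad's new defenders in $S_m$, and let $z_m$ count its new intruders at $\xi_m$. Take $J_{ij}$ together with optimal families of the sub-blocks that it misses. This family is disjoint, so

$$d_v\ge\sum_{m\le i+j}z_m-\sum_{m\le j}y_m-\sum_{m\le i}(x_m-d_{u_m})+\sum_{m>i}d_{u_m}.$$

Equivalently,

$$e_{ij}:=d_v-d_{u_1}-d_{u_2}+\sum_{m\le i}x_m+\sum_{m\le j}y_m-\sum_{m\le i+j}z_m\ \ge0.$$

Summing over the squads and using (2) gives

$$\sum_\chi e_{ij}^\chi=\Delta_v-\sum_{m>i}\Delta_{u_m}\le\Delta_v.$$

The two remaining claims now follow from the identities

$$x_v=x_1+x_2+e_{02},\qquad x_1-x_2=e_{10}-e_{01}-e_{20}+e_{11}.\qquad∎$$

To illustrate, suppose that no squad concedes a point. Then $x_{u_1}^\chi=x_{u_2}^\chi$ in every block, so all height-zero defenders belong to a single squad. We make this observation quantitative with the potential $x\log x$, as Hong and Kung [11] did for partitions of the FFT graph.

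**Theorem 1.** *For every target as in Section II, every $\nu\in(0,1]$, and all integers $H,M\ge1$, there is an unrollable configuration with $N_A=MH2^H$, $N_D=M(H+1)2^H$ and $Q^*=0$ such that*

$$Q_k\ \ge\ \frac{N_A}{H}\cdot\frac{H-\log k}{4H+\log k}\qquad\text{for all }k\ge1. \tag{3}$$

*In particular, if $k\ge2$ and $H=\lceil2\log k\rceil$, then $Q_k\ge N_A/(27\log k)$.*

*Proof.* Place $M$ blocks of height $H$ on disjoint open subintervals of $(0,L)$. Lemmas 1(a), 6 and 3 give $\tilde Q=Q^*=0$.

Fix a partition into squads. At height zero, $x_v^\chi\in\{0,1\}$. By Lemma 7, every $x_v^\chi$ is thus a nonnegative integer. Let $\phi(x)=x\log x$, with $\phi(0)=0$. This function is nondecreasing on the nonnegative integers. Concavity of the binary entropy function gives

$$\phi(x_1+x_2)-\phi(x_1)-\phi(x_2)\ge2\min\{x_1,x_2\}=x_1+x_2-|x_1-x_2|.$$

Put $\Phi_v=\sum_\chi\phi(x_v^\chi)$. For a block of height $h\ge1$, Lemma 7 and (2) yield

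$$\Phi_v\ge\Phi_{u_1}+\Phi_{u_2}+2^h-4\Delta_v.$$

Sum this inequality over all blocks of positive height within one top block $v_0$. At each height, the terms $2^h$ add up to $2^H$, and the terms $\Delta_v$ add up to at most $\Delta_{v_0}$. Using (2) once more,

$$H(2^H-4\Delta_{v_0})\ \le\ \Phi_{v_0}\ \le\ (2^H+\Delta_{v_0})\log k.$$

Hence $\Delta_{v_0}\ge2^H(H-\log k)/(4H+\log k)$. By Lemma 2 applied to each squad, the total score is at least the sum of $\Delta_{v_0}$ over the $M$ top blocks. This proves (3).

For the last claim, $2\log k\le H\le3\log k$, so the second factor in (3) is at least $1/9$. ∎

With $M=1$ and large $H$, the theorem shows that even squads of $N_A^{0.99}$ defenders can concede $\Omega(N_A/\log N_A)$ points in a game of value zero.

## VI. Squad Formation

This section shows that Theorem 1 is within a factor $O(\log\log k)$ of the worst unrollable case.

### A. The Splitting Algorithm

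The input is a safe interval system with $n\ge n_0$ intruders, where $n_0$ is a sufficiently large absolute constant. The output is a collection of smaller safe squads. Leaving out a defender is free. Discarding an intruder costs one, and so does adding a phantom at the position of an existing defender.

> **Algorithm 1: Split**
> 1. Shrink the options as far as a relaxed Hall condition permits.
> 2. Cut the line into nested cells, each either free or covered.
> 3. Detach the covered cells at one inexpensive depth.
> 4. Distribute the remaining cells and intruders at random among many squads.

By Lemma 1(c), we may assume that the number $N$ of defenders satisfies $n\le N\le2n$. We use *rank coordinates*. The $j$th defender from the left, originally at $s_j$, is moved to $j-\frac12$. An option $[l,r]$ becomes $[\#\{j:s_j<l\},\ \#\{j:s_j\le r\}]$, and a center $c$ becomes $\#\{j:s_j<c\}$. This preserves which defenders lie in which options, so it preserves $\Delta$ for every squad by Lemma 1(a).

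From now on, all intervals have integer endpoints, and $|J|$ denotes length. Let $\Lambda$ be the least even integer with $\Lambda\ge\log N$, and set

$$\eta=\Lambda^{-2},\qquad B=\Lambda^{24},\qquad T=\lfloor\tfrac18\log_BN\rfloor,\qquad\lambda_h=B^{h+1/2}.$$

Note that $T=\Theta(\log n/\log\log n)$ and $T\le\Lambda$.

### B. Shrinking the Options

Give each intruder a *range* $R_a\subseteq[0,N]$, an interval containing $c_a$, and replace each of its options by the intersection with $R_a$. A squad that is safe for these options is safe for the original ones.

Say that $a$ *presses* on $J$ if it enters $J$ and $c_a$ is at distance at least $\lfloor\eta|J|\rfloor$ from both ends of $J$. We require that at most $|J|$ intruders press on each interval $J\subset\mathbb R$. The choice $R_a=[0,N]$ meets this requirement. Among all choices that meet it, fix one that minimizes $\sum_a|R_a|$. Call $J$ *tight* if exactly $|J|$ intruders press on it at this stage.

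**Lemma 8.** *The shrunken system has the following properties.*

*(a) $n_A(J)\le|J|+2\lfloor2\eta|J|\rfloor\le2|J|$ for every $J$. In particular, all options have positive length.*

*(b) Every option of $a$ has length at least $\eta|R_a|/2$.*

*(c) There are at most two tight intervals $J$, each with $\eta|R_a|/2-1\le|J|\le|R_a|/\eta$, that cover $R_a$ once they are widened by one unit on each side.*

*Proof.* An intruder entering $J$ presses on the interval obtained by adding $\lfloor2\eta|J|\rfloor$ to each side of $J$. This gives (a).

Suppose $R_a$ extends a distance $\rho\ge1$ to the right of $c_a$. By minimality, shortening it by one unit on that side violates the requirement for some $J$. This $J$ is tight, and $c_a$ satisfies the distance condition for $J$. Moreover, $a$ enters $J$ after the shortening but not before it.

It follows that $J$ ends at $c_a+\rho-1$ and contains all but the last unit of some option of $a$. The distance condition gives $|J|<\rho/\eta$. Every option contains $c_a$ and leaves $J$, so its length is at least

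$$\lfloor\eta|J|\rfloor+1\ \ge\ \lfloor\eta(\rho-1)\rfloor+1\ \ge\ \eta\rho.$$

The same argument applies on the left. The longer side gives (b), and the intervals $J$ found on the two sides then give (c). ∎

Add two phantoms at every $(1/2\eta)$th defender, at cost at most $4\eta N$. By (a), the system is safe again. Let $\mu(J)$ count the defenders in $J$, including these phantoms. Then

$$\mu(J)\le\min\{3|J|,\ (1+4\eta)|J|+2\}.$$

### C. Free and Covered Cells

The *level* of an intruder is the integer $h$ with $B^h\le|R_a|<B^{h+1}$. The intruder *crosses* the points interior to its range.

Start from $\mathcal P_{4T+1}=\{[0,N]\}$. For $h=4T,4T-1,\dots,2T$, refine $\mathcal P_{h+1}$ into a partition $\mathcal P_h$ of *level-$h$ cells* as follows.

1. Take the union of the interiors of the remaining level-$h$ ranges. The closures of its components of length at least $\lambda_h$ are the *walls* of level $h$. Cut each wall into *covered* cells with lengths between $\lambda_h$ and $2\lambda_h$.
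2. Cut each remaining stretch of a cell of $\mathcal P_{h+1}$ into *free* cells, working from left to right. End each cell at the first point at distance at least $\lambda_h$ that no remaining level-$h$ intruder crosses, or at the end of the stretch if that comes first.
3. Discard every intruder of level below $h$ that crosses a boundary of $\mathcal P_h$.

Because of the discards in the preceding round, each wall lies in one cell of $\mathcal P_{h+1}$. All level-$h$ cells have length at most $2\lambda_h$, and no remaining level-$h$ intruder crosses an endpoint of a free one. Each stretch produces at most one cell shorter than $\lambda_h$, so

$$|\mathcal P_h|\le2N/\lambda_h+|\mathcal P_{h+1}|\le3N/\lambda_h. \tag{4}$$

By Lemma 8(a), each boundary of $\mathcal P_h$ causes at most $4B^h$ discards. The total over all rounds is at most $12(2T+1)N/\sqrt B\le\eta N$.

For an interval $Z$, let $A(Z)$ be the set of remaining intruders whose ranges lie in $Z$. Define its *surplus*

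$$\sigma(Z)=\mu(Z)-|A(Z)|\ge0.$$

The *price* of a level-$h$ wall is the number of level-$h$ intruders in it plus the total surplus of its cells. The next lemma is the reason for shrinking the options.

**Lemma 9.** *The total price of the walls of levels $2T+1,\dots,4T$ is $O(N)$.*

*Proof.* Fix such a level $h$, and let $m_j$ denote the number of intruders of level $j$. By Lemma 8(c), the level-$h$ walls are covered by widened tight intervals $J$ with

$$\eta B^h/3\le|J|\le B^{h+1}/\eta.$$

By Property 3, we may assume that the widened intervals cover no point more than twice. Since they are tight, $\sum|J|\le2n$.

Fix one $J$, and consider the level-$(h-1)$ cells that meet its widening. Their total length is at most $|J|+2+4\lambda_{h-1}\le(1+\eta)|J|$. They therefore hold at most $(1+O(\eta))|J|$ defenders.

Exactly $|J|$ intruders press on $J$, and their centers lie in $J$. By Lemma 8(b), none has level above $h+1$. Each one that has level at most $h-2$ and was not discarded belongs to $A(Y)$ for one of the cells $Y$ under consideration. The total surplus of these cells is thus at most

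$$O(\eta)|J|+\#\{a:\ c_a\in J,\ a\text{ was discarded or has level }h-1,\ h\text{ or }h+1\}.$$

The surplus of a cell is at most the total surplus of its subcells. Summing over $J$ bounds the price at level $h$ by $O(\eta N+m_{h-1}+m_h+m_{h+1})$. The sum over the $2T$ levels is $O(N)$. ∎

### D. Forming the Squads

We use the shifting idea of Baker [12]. A wall has *depth* $t$ if it lies in exactly $t-1$ walls of higher levels. By Lemma 9, there is a $t\in\{1,\dots,T\}$ for which the walls of depth $t$ and level above $2T$ have total price $O(N/T)$.

Follow each nested chain of cells downward from level $4T$, treating cells of different levels as distinct. Stop at the $T$th free cell or the $t$th covered cell, whichever comes first. The cells where we stop are *terminal*. They partition $[0,N]$ and have levels at least $2T+2$. The terminal covered cells make up entire walls of depth $t$.

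In each of these walls, discard the intruders of the wall's level that cross a boundary between its cells. This costs $O(N/T)$ and does not change the surplus of any terminal cell. Update $A(\cdot)$ and $\sigma(\cdot)$, and keep them fixed from now on.

Form a tree whose nodes are the root $[0,N]$, the terminal cells, and the free cells passed on the way. The children of a nonterminal node $Z$ are the next nodes on its chains, and they partition $Z$. The *own intruders* of $Z$ are the members of $A(Z)$ that belong to $A(Y)$ for no child $Y$.

Suppose an option $O$ of an own intruder overlaps a level-$h$ child $Y$ in positive length. The intruder must have level above $h$. Otherwise it would cross neither endpoint of $Y$, and would belong to $A(Y)$. Lemma 8(b) now gives

$$|Y|\le4\Lambda^{-10}|O|,\qquad |O|\ge B^{2T}. \tag{5}$$

Set $r(Z)=\Lambda^T$ at the root, and divide $r$ by $\Lambda$ in passing from a node to its children. Then $r(Z)$ is always a positive integer, and it equals one at terminal free cells. Write $\lambda(Z)=\lambda_h$ for a level-$h$ node, and $\lambda(Z)=N$ for the root.

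**Lemma 10.** *At total cost $O(n\log\log n/\log n)$, the system can be divided into safe squads with at most $n^{199/200}$ intruders each.*

*Proof.* Working upward, we build $r(Z)$ safe squads at each node $Z$. Each will have all its defenders in $Z$ and will satisfy

$$\#\text{intruders}\le\frac{|A(Z)|}{r(Z)},\qquad \#\text{defenders}-\#\text{intruders}\ge\frac{\sigma(Z)}{r(Z)}. \tag{6}$$

Every intruder of $A(Z)$ will be placed in one of these squads, placed in a finished squad that has been set aside, or discarded.

*Terminal nodes.* The intruders $A(Z)$ and the defenders in $Z$ form a safe squad. If $Z$ is free, this is the required squad. If $Z$ is covered, set this squad aside as finished, and create $r(Z)$ squads consisting of $\lceil\sigma(Z)/r(Z)\rceil$ phantoms each. The cost is at most $\sigma(Z)+r(Z)\le\sigma(Z)+\eta\lambda(Z)$.

*Other nodes.* Write $r=r(Z)$, and index the new squads by pairs $(u,i)$ with $1\le u\le\Lambda$ and $1\le i\le r/\Lambda$. Make the following assignments, with all random choices uniform and independent.

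- Each child $Y$ draws a label $u(Y)$, and its $i$th squad joins $(u(Y),i)$.
- Each own intruder of $Z$ joins a random squad.
- Every squad receives a phantom in every $(r/\eta)$th unit segment of $Z$. The total cost is at most $\eta|Z|$.

We test intervals $J$ of two kinds. If $J$ is a connected union of options of own intruders, put $\ell=|J|$. For $J=Z$, put $\ell=2\lambda(Z)$. In both cases $\ell\ge\max\{|J|,B^{2T}\}$, and the children overlapping $J$ have length at most $4\Lambda^{-10}\ell$. For the first kind, this is (5).

Let $g(J)\le2\ell$ count the own intruders entering $J$, and let $g_{u,i}(J)$ count those in squad $(u,i)$. Let $f(Y)$ be either $\sigma(Y)$ or $|A(Y)|$. Since $0\le f(Y)\le3|Y|$, the children contained in $J$ satisfy $\sum f(Y)^2\le36\Lambda^{-10}\ell^2$. By Property 2, each of the estimates

$$\Big|g_{u,i}(J)-\frac{g(J)}r\Big|\le\Lambda\sqrt\ell\le\frac{\ell}{\Lambda^3r}, \tag{7}$$

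$$\Big|\frac\Lambda r\sum_{Y\subseteq J,\ u(Y)=u}f(Y)-\frac1r\sum_{Y\subseteq J}f(Y)\Big|\le\frac{6\ell}{\Lambda^3r} \tag{8}$$

fails with probability at most $2e^{-\Lambda^2}$. There are $O(N^3)$ estimates, so we can fix an outcome in which all of them hold.

To prove that squad $(u,i)$ is safe, fix a choice of options. First match each inherited squad internally. By (6), this leaves at least $\Lambda\sigma(Y)/r$ defenders in every child $Y$ with $u(Y)=u$. It remains to check Hall's condition for the own intruders, and it suffices to do so on connected unions $J$ of their chosen options.

At most two children overlap $J$ without lying in it. Safety of the whole system therefore gives

$$g(J)\le\mu(J)-\sum_{Y\subseteq J}|A(Y)|\le\sum_{Y\subseteq J}\sigma(Y)+24\Lambda^{-10}|J|.$$

By (7) and (8), the squad's demand in $J$ exceeds its leftover defenders there by at most $8\Lambda^{-3}|J|/r$. It has at least $\lfloor\Lambda^{-2}|J|/r\rfloor$ new phantoms in $J$. This is enough, since $|J|\ge B^{2T}$, $r\le\Lambda^T$ and $\Lambda$ is large. Hence the squad is safe.

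Next apply (7) and (8) to $J=Z$, using

$$|A(Z)|=\sum_Y|A(Y)|+g(Z),\qquad\sigma(Z)=\sum_Y\sigma(Y)-g(Z).$$

Each inequality in (6) holds up to an error $O(\Lambda^{-3}\lambda(Z)/r)$. Restore both by discarding intruders and adding phantoms. This preserves safety and costs $O(\eta\lambda(Z))$ over all $r$ squads, including rounding.

*Cost and size.* By (4), the costs $O(\eta\lambda(Z))$ add up to $O(T\eta N)=O(N/T)$. The surpluses of the terminal covered cells add up to $O(N/T)$ by the choice of $t$. All earlier costs are also $O(N/T)$, which is the claimed bound.

A squad at the root has at most $n/\Lambda^T$ intruders, and $\Lambda^T\ge N^{1/192}/\Lambda\ge n^{1/200}$. A squad that was set aside has at most $4\lambda_{4T}\le4\Lambda^{12}\sqrt N\le n^{199/200}$ intruders. ∎

### E. Performance Guarantees

**Theorem 2.** *There is an absolute constant $C$ such that every configuration of the game in Section II satisfies, for all $k\ge4$,*

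$$Q_k\ \le\ \tilde Q+C\,N_A\,\frac{\log\log k}{\log k}.$$

*Here $\tilde Q\le Q^*+w$ in general, and $\tilde Q=Q^*$ if the configuration is unrollable.*

*Proof.* Since $Q_k\le N_A$, we may assume $k\ge2n_0$ by enlarging $C$. Take a lift with $\Delta=\tilde Q$, and make it safe with at most $\tilde Q$ phantoms. Apply Lemma 10 repeatedly to every squad with more than $k/2$ intruders.

Share the cost of each application equally among the intruders involved. Follow one intruder backward from its last application. The logarithm of the number of intruders in its squad starts above $\log(k/2)$ and grows by a factor of at least $200/199$ per step. Its shares therefore add up to $O(\log\log k/\log k)$.

By Lemma 1(c), each final squad stays safe with at most $k$ defenders. Delete its phantoms. Each deletion raises $\Delta$ by at most one, so by Lemma 3 the squad's value is at most the number deleted. Put the discarded intruders in a squad with no defenders, and each unused defender in a squad of its own. The total score is at most $\tilde Q$ plus the total cost. Lemma 4 gives the bound on $\tilde Q$. ∎

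The two theorems together determine the required squad size up to a logarithmic factor in the exponent.

**Corollary 1.** *Fix a target as in Section II, $\nu\in(0,1]$, and $0<\varepsilon<1/27$. Let $k(\varepsilon)$ be the least $k$ such that $Q_k\le Q^*+\varepsilon N_A$ for all unrollable configurations. Then*

$$2^{1/(27\varepsilon)}\ \le\ k(\varepsilon)\ \le\ (1/\varepsilon)^{O(1/\varepsilon)}.$$

Finally, we explain why bounded overload, as assumed in [1], prevents this growth. Call the intersection of an intruder's options its *core*. On the line, a single defender can guarantee capture exactly when it lies in the core. The counterpart of the largest independent local game score of [1] is therefore

$$\hat q=\max_J\big(\#\{\text{intruders whose core lies in }J\}-n_D(J)\big),$$

evaluated in rank coordinates.

**Proposition 1.** *Suppose a configuration has a safe lift with $\hat q\le\kappa$, for an integer $\kappa\ge1$. Then $Q_k\le2\kappa\lceil N_A/\lfloor k/2\rfloor\rceil$ for all $k\ge2$.*

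*Proof.* Extend each core $[x,y]$ to $[x,y+\kappa]$. Any interval $J$ contains at most $|J|$ extended cores. Property 1 thus assigns to each intruder its own unit segment $[j-1,j]$ inside its extended core. Choose the center $c_a=\min\{j-1,y\}$, which lies in the core. The segment lies in $[c_a,c_a+\kappa]$, so every $J$ contains at most $|J|+\kappa$ centers.

Sort the intruders by center and form consecutive groups of $\lfloor k/2\rfloor$, the last possibly smaller. Give each group the defenders in the interval $W$ spanned by its centers. For this squad, intervals inside $W$ or disjoint from $W$ have $q\le0$. A disjoint family has at most two other members, and each has $q\le\kappa$. Hence $\Delta\le2\kappa$.

Add phantoms by Lemma 1(b), reduce to $k$ defenders by Lemma 1(c), and delete the phantoms. By Lemma 3, the resulting squad has value at most $2\kappa$. ∎

## VII. Conclusion

The cooperation introduced in [1] cannot in general be confined to small fixed squads without a substantial loss. On every convex target, squads of size $k$ can lose an $\Omega(1/\log k)$ fraction of the intruders in a game where the full team loses none. The cause is that the survivors of two engagements are needed, in equal numbers, in a third, and this pattern can repeat at many scales. For unrollable configurations, the lost fraction is at most $O(\log\log k/\log k)$.

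We have not closed the $\log\log k$ gap. We also do not know whether $\tilde Q$ can be replaced by $Q^*$ in Theorem 2 for configurations that are not unrollable. Squads that may regroup a limited number of times during play are another subject for future work.

## Appendix

### A. Proof of Lemma 1

(a) Fix a choice of options, and let $W$ attain the maximum in Property 1. The components of the union of the options chosen by $W$ form a disjoint family with $\sum q(J)\ge|W|-|\mathcal N(W)|$. Conversely, given a disjoint family, let every intruder entering a member choose an option inside it. At least $\sum q(J)$ intruders remain unmatched.

(b) We need $\Delta$ points such that every compact interval $J$ contains at least $q(J)$ of them. Each condition is closed in the compact space $[-\infty,\infty]^\Delta$, and points at infinity can be omitted afterward. It is therefore enough to treat finitely many intervals.

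Scan them in order of right endpoint, and add points at the right endpoint of each $J$ until it contains at least $q(J)$ points. Let $J_1$ be the last interval that caused an addition. Let $J_2$ be the last such interval entirely to the left of $J_1$, and so on. Exactly $q(J_1)$ points lie in $J_1$. The other points are exactly those present just after $J_2$ was processed. By induction, the total is $\sum_iq(J_i)\le\Delta$.

(c) Take a minimal set of defenders that keeps the system safe. Each of them lies in an interval with $q(J)=0$. Thin out these intervals by Property 3. Every center is then covered at most twice, so the number of defenders is at most $\sum n_D(J)=\sum n_A(J)\le2n$. ∎

### B. Proof of Lemma 3

By Lemma 1(b), add at most $\Delta$ phantoms to make the lift safe. It suffices to capture all intruders of a safe system in the cover. A meeting in the cover projects to a meeting in the plane, and each phantom accounts for at most one missed capture.

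*One step.* Suppose the system is safe and the intruders move for time $\delta$. We show that safety can be restored by moving each defender at most $\delta$. Let $n'_A$ denote the new entering counts. An intruder that now enters $J$ previously entered $J$ widened by $\delta$ on each side.

The allowed moves form a compact set, and each condition $n_D(J)\ge n'_A(J)$ is closed. We may thus restrict attention to a finite family $\mathcal J$ of compact intervals. Let $s_1\le\dots\le s_N$ be the old positions, and put $s_0=s'_0=-\infty$ and $s_{N+1}=\infty$. For $j=1,\dots,N+1$, define

$$s'_j=\min\Big(\{s_j+\delta\}\cup\big\{r:\ [l,r]\in\mathcal J,\ l>s'_i\text{ and }n'_A([l,r])\ge j-i\text{ for some }0\le i<j\big\}\Big).$$

This sequence is nondecreasing.

Suppose $s'_j<s_j+\delta$. Trace the minimizing intervals backward until reaching an index $i$ with $i=0$ or $s'_i=s_i+\delta$. These intervals are disjoint, lie in $(s_i+\delta,s'_j]$, and are entered by at least $j-i$ intruders in total. Safety before the move places at least $j-i$ old defenders in $(s_i,s'_j+\delta]$. Hence $j\le N$ and $s_j\le s'_j+\delta$. We conclude that $|s'_j-s_j|\le\delta$ for all $j\le N$, and that $s'_{N+1}=\infty$.

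Now take $[l,r]\in\mathcal J$ with $m=n'_A([l,r])\ge1$. Let $i$ be the last index with $s'_i<l$, and put $j=\min\{i+m,N+1\}$. By definition $s'_j\le r$, so $j=i+m\le N$. The interval therefore contains the $m$ positions $s'_{i+1},\dots,s'_j$.

*Continuous time.* At each time $j\delta$, use this step, with a fixed rule for any choices, to update a list of safe positions. Move the defenders to those positions during $[j\delta,(j+1)\delta]$. This strategy is nonanticipating and respects the speed limit. At every time, each $J$ has at least $n_A(J)$ defenders within distance $2\delta$ of it.

Fix one nonprincipal ultrafilter on the positive integers. For each intruder motion, take the pointwise limit along it of the defender paths for $\delta=1,\frac12,\frac13,\dots$. The limit paths are $1$-Lipschitz. They are nonanticipating because the same ultrafilter is used for all motions. Since $J$ is closed and there are finitely many defenders, they satisfy $n_D(J)\ge n_A(J)$ at all times.

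At the first landing time, apply this inequality to $J=\{p\}$ for each landing point $p$. There is a separate defender at $p$ for every intruder landing there. Such an intruder enters exactly the intervals that contain $p$, so removing it together with its captor preserves safety. Restart the strategy from the remaining system. There are at most $N_A$ restarts, and every intruder that lands is captured. ∎
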